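# Horizon-Free Adversarial Imitation Learning with Function Approximation: An Algorithm and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) often solves long-horizon tasks from a single demonstration. Its guarantees under function approximation, however, grow polynomially with the horizon $H$, and Xu et al. (2026) asked whether this dependence can be removed. This paper answers that question. Suppose that the reward class spans a space of dimension $d$, and that the optimal values have bias at most $D$ on the states the expert visits. We give an algorithm whose expected imitation gap from $N$ demonstrations is $O(Dd\log(2NH)/N)$, although returns range over $[0,H]$. The expert may be stochastic, suboptimal, history-dependent and non-mixing, and the environment may contain irreversible failures. With unknown transitions, polynomially many interactions suffice under an eluder-type condition. For every convex reward class of dimension $d\ge4$, we prove a matching lower bound $\Omega(Dd/N)$ at long horizons. Finally, the log-cardinality of the class cannot replace its dimension: for general finite classes and optimal experts, the worst-case gap is $\min\{H/N,\sqrt{DH/N}\}$ up to logarithmic factors.

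**Keywords:** Imitation learning, adversarial learning, horizon-free bounds, function approximation.

## 1 Introduction

Imitation learning (IL) builds a policy for a sequential task from demonstrations, without observing rewards. Behavioral cloning (BC) predicts the demonstrated actions. Adversarial imitation learning (AIL) looks for a policy that performs as well as the expert under every reward in a given class [3, 4, 5].

AIL needs remarkably little expert data. In the experiments of Xu et al. [1], one trajectory yields near-expert returns on several control tasks. Their analysis requires $\widetilde O(H^2\log\mathcal N/\varepsilon^2)$ trajectories for an imitation gap of $\varepsilon$, where $\mathcal N$ is a covering number of the reward class. It therefore says nothing about one trajectory.

A horizon-free bound is known for a special family of tabular MDPs, in which every non-expert action leads to an absorbing bad state [2]. Obtaining such a bound with function approximation is posed as an open problem in [1].

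**Table 1.** Expert sample complexity for per-step rewards in $[0,1]$. Rows involving $d$ use a time-independent reward class of dimension $d$. Here $\Pi$ is a policy class containing the expert, and $\sigma^2\le H^2$ is the variance of the expert's return. The first three bounds hold with high probability, and the others in expectation.

| Setting | Algorithm | Expert sample complexity |
|---|---|---|
| Deterministic expert in $\Pi$ | BC [8] | $\widetilde O(H\log\lvert\Pi\rvert/\varepsilon)$ |
| Any expert | OPT-AIL [1] | $\widetilde O(H^2d/\varepsilon^2)$ |
| Stochastic expert | MB-AIL [9] | $\widetilde O(\sigma^2d/\varepsilon^2+Hd/\varepsilon)$ |
| Tabular, every mistake absorbing | TV-AIL [2] | $O(\lvert\mathcal S\rvert/\varepsilon^2)$ |
| Any expert, bias at most $D$ | **HF-AIL** | $\widetilde O(Dd/\varepsilon)$ |
| Optimal expert, bias at most $D$ | **Lower bound** | $\Omega(Dd/\varepsilon)$ |

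This paper resolves the problem in terms of a parameter $D$ that measures how much the current state affects the optimal future return. In a time-homogeneous task, it suffices that each state visited by the expert admits a round trip from the initial state in $O(D)$ expected steps. The expert itself need never make such a trip.

First, we introduce horizon-free AIL (HF-AIL). It keeps the usual minimax objective and changes the estimate of the expert's value. The new estimate is unbiased and affine in the reward. On every possible dataset, it exceeds the optimal value by at most $\widetilde O(Dd/N)$.

Furthermore, we bound the imitation gap of HF-AIL with known and unknown transitions. One demonstration gives a total expected loss of $O(Dd\log(2H))$.

Finally, we prove that dimension is the right complexity measure. A class with only $H$ elements can force a polynomial dependence on $H$, even for constant $D$.

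The contributions are as follows.

1. A horizon-free imitation gap for AIL with function approximation and arbitrary experts (Theorems 1 and 2).
2. A lower bound that matches it up to a logarithm for every convex reward class (Theorem 3).
3. The optimal horizon dependence for general finite classes and optimal experts (Theorem 4).

## 2 Related Work

### 2.1 Adversarial Imitation Learning

Apprenticeship learning with linear rewards goes back to [3, 4]. Rajaraman et al. [6, 7] reduce IL to estimating the expert's value. They show that knowledge of the transitions improves on the Monte Carlo estimate in tabular MDPs. Lemma 1 below is a variant of their reduction.

The bounds of [8, 9] are called horizon-free after the *total* reward is normalized to one. On the scale of [1, 2], which we use, they grow at least linearly in $H$.

Joshi et al. [10] obtain a $1/N$ rate for finite reward classes and optimal demonstrators in contextual bandits. The term linear in $H$ in Theorem 4(b) is the analogue of their bound. Other fast rates for AIL and inverse reinforcement learning appear in [11, 12], and [13] treats average-reward apprenticeship learning in ergodic MDPs.

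The closest result in aim is [2]. Its assumption is incomparable with ours. It needs no quantitative reachability bound, but it requires the expert's action to be the only one that avoids failure.

### 2.2 Bias, Control Variates and Entropic Barriers

Bias span and diameter are standard parameters in average-reward reinforcement learning [14, 15]. Value functions serve as control variates in doubly robust estimation [16]. Subtracting the martingale of the optimal value function bounds the return on every sample path. This fact underlies information relaxation duality [17], and linearized versions appear in [18].

Our smoothing builds on the entropic barrier of Bubeck and Eldan [19], and our exploration phase is reward-free optimistic MLE [20]. The new step is a single control variate, affine in the reward, that gives a pathwise bound for all rewards at once.

## 3 Preliminary

### 3.1 Markov Decision Process

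An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial state $s_1$ and transitions $P^\star=(P^\star_h)$. The two spaces are finite, but no bound depends on their sizes. A reward is a sequence $r=(r_h)$ of maps $\mathcal S\times\mathcal A\to[0,1]$. Policies may be randomized and history-dependent.

Write $V_r^\pi=\mathbb E^\pi\sum_{h=1}^Hr_h(s_h,a_h)$. Let $V^\star_{r,h}(s)$ be the optimal value from $s$ at step $h$, and put $V_r^\star=V^\star_{r,1}(s_1)$. The *bias* is

$$b_h(s,r)=V^\star_{r,h}(s)-\frac{H-h+1}{H}V^\star_r .$$

It satisfies $|b_h|\le H$, $b_1(s_1,\cdot)=0$ and $b_{H+1}=0$. Write $P_hf(s,a)$ for the expectation of $f$ at the next state. The Bellman equation gives

$$\Delta_{r,h}(s,a):=V_r^\star/H+b_h(s,r)-r_h(s,a)-P^\star_hb_{h+1}(s,a,r)\ \ge 0. \tag{1}$$

The letters $c,C$ denote positive absolute constants.

### 3.2 Imitation Learning

The learner receives $N$ independent trajectories of an expert $\pi^{\mathrm E}$ and outputs a policy $\widehat\pi$. Its imitation gap is $V^{\pi^{\mathrm E}}_{r^{\rm true}}-V^{\widehat\pi}_{r^{\rm true}}$ for the unknown reward $r^{\rm true}$. A bound is *horizon-free* if it depends on $H$ at most logarithmically.

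### 3.3 AIL with Function Approximation

The learner has a reward class $\mathcal R$. Let $\mathcal K$ be its closed convex hull, and let $d\ge1$ be the dimension of its linear span. If the rewards do not depend on the step, then $d$ does not depend on $H$.

**Assumption 1 (Realizability).** $r^{\rm true}\in\mathcal R$.

We use either of the next two conditions, with a known $D\ge1$.

**Assumption 2 (Bounded bias).** $|b_h(s,r)|\le D$ for every $r\in\mathcal K$, every $h$, and every $s$ that the expert visits at step $h$ with positive probability.

**Assumption 3 (Round trips).** The transitions and rewards do not depend on $h$. Let $\tau(s,s')$ be the least expected time in which a policy reaches $s'$ from $s$. Then $\tau(s_1,s)+\tau(s,s_1)\le D$ for every $s$ that the expert can reach within $H$ transitions.

Assumption 2 always holds with $D=H$, so it only names a parameter of the problem. Assumption 3 places no condition on the values of the rewards. Both allow a single wrong action to cost order $H$.

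## 4 Horizon-Free Adversarial Imitation Learning

Section 4.1 describes the algorithm for known transitions. Section 4.2 states the guarantees and the lower bounds.

### 4.1 Algorithm Description

The design starts from an error decomposition.

**Lemma 1.** Let $\mathcal K'$ be a compact convex set of rewards, and let $\widehat V:\mathcal K'\to\mathbb R$ be affine. Let $\widehat\pi$ minimize $\max_{r\in\mathcal K'}\{\widehat V(r)-V_r^\pi\}$. Then, for every $r\in\mathcal K'$,

$$V_r^{\pi^{\mathrm E}}-V_r^{\widehat\pi}\le\underbrace{V_r^{\pi^{\mathrm E}}-\widehat V(r)}_{\text{estimation error}}+\underbrace{\max_{r'\in\mathcal K'}\{\widehat V(r')-V^\star_{r'}\}}_{\text{feasibility error}}.$$

For an unbiased estimate, the first term has mean zero. The Monte Carlo estimate can have a large second term, because lucky transitions produce returns that no policy attains on average.

For one reward, a value-function control variate removes this luck exactly. That correction is not affine in the reward, so Lemma 1 does not apply to it. We smooth the correction and subtract a tangent plane instead.

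#### 4.1.1 Certificates and Smoothing

**Definition 1.** A *certificate of level $D$* consists of a function $g:\mathcal K\to\mathbb R$ and continuous functions $u_h(s,\cdot):\mathcal K\to[-D,D]$ such that:

- $g$ is convex and 1-Lipschitz in the supremum norm, and $Hg(r)\le V_r^\star$;
- $u_1(s_1,\cdot)=0$ and $u_{H+1}=0$.

Its *defect* is

$$e_h(s,a)=\max_{r\in\mathcal K}\big[r_h(s,a)+P^\star_hu_{h+1}(s,a,r)-g(r)-u_h(s,r)\big]_+ .$$

The basic example is $g(r)=V_r^\star/H$, with $u_h$ equal to $b_h$ clipped to $[-D,D]$.

**Lemma 2.** Under Assumption 2 or Assumption 3, there is a certificate of level at most $4D$ whose defect vanishes almost surely along expert trajectories. It is determined by $P^\star$, $\mathcal R$ and $D$.

Identify $\mathcal K$ with a convex body in its affine hull $\mathbb R^n$, where $n\le d$. If $n=0$, the reward is known and we output an optimal policy. Otherwise, for $\beta\ge0$ and $r\in\operatorname{int}\mathcal K$, define

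$$B_\beta(r)=\min\big\{\mathrm{KL}(p\,\|\,\mathrm{Unif}(\mathcal K))+\beta\,\mathbb E_p\,g\ :\ p\text{ is a distribution on }\mathcal K\text{ with mean }r\big\}.$$

Let $p_{\beta,r}$ be the minimizer. The *smoothing* of a function $f$ on $\mathcal K$ is $\mathsf S_\beta f(r)=\mathbb E_{p_{\beta,r}}f$. Its key property is that the curvature of $B_\beta$ controls the curvature of every smoothed bounded function, with no loss in the dimension (Lemma 4).

#### 4.1.2 Value Estimation and Policy Update

Concatenate the demonstrations into pairs $(s^t,a^t)$, $t=1,\dots,T=NH$. If the $t$-th pair occurs at step $h$, define the following functions of $r$:

$$y^t(r)=r_h(s^t,a^t),\qquad u^t(r)=u_h(s^t,r),\qquad q^t(r)=P^\star_hu_{h+1}(s^t,a^t,r).$$

Put $u^{T+1}=0$ and $e^t=e_h(s^t,a^t)$. At the end of a trajectory, $q^t=u^{t+1}=0$. Hence $q^t$ is always the conditional mean of $u^{t+1}$ given the first $t$ pairs.

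For a certificate of level $D$, let $\lambda=c_0D$, where $c_0$ is the absolute constant in Lemma 4. Set

$$m_t=2^{\lfloor\log_2t\rfloor},\qquad \mathsf S^t=\mathsf S_{m_t/\lambda},\qquad \Omega^t=\lambda B_{m_t/\lambda}+(t-m_t)g .$$

Let $\mathcal K_\gamma=(1-\gamma)\mathcal K+\gamma r_c$, where $r_c$ is the centroid of $\mathcal K$.

**Algorithm 1 (HF-AIL).** Start with $L^0=0$. For $t=1,\dots,T$:

1. Choose a maximizer $r^t$ of $G^t=L^{t-1}+y^t+\mathsf S^tq^t-\Omega^t$ over $\operatorname{int}\mathcal K$, breaking ties by a fixed rule.
2. Let $\ell^t$ be the affine function tangent to $\mathsf S^t(u^{t+1}-q^t)$ at $r^t$.
3. Set $L^t=L^{t-1}+y^t-\ell^t$.

Put $\widehat V=L^T/N$ and output $\widehat\pi\in\arg\min_\pi\max_{r\in\mathcal K_{1/T}}\{\widehat V(r)-V_r^\pi\}$.

**Lemma 3.** For any certificate of level $D\ge1$, the function $\widehat V$ is affine and $\mathbb E\widehat V(r)=V_r^{\pi^{\mathrm E}}$ for all $r\in\mathcal K$. Moreover, on every dataset,

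$$\max_{r\in\mathcal K_{1/T}}\{\widehat V(r)-V_r^\star\}\le\frac{CDd\log(2NH)}{N}+\frac1N\sum_{t=1}^Te^t .$$

### 4.2 Theoretical Analysis

**Theorem 1 (Horizon-free imitation gap).** Suppose that Assumption 1 holds, together with Assumption 2 or Assumption 3. For every $N\ge1$, Algorithm 1 with the certificate of Lemma 2 satisfies

$$V^{\pi^{\mathrm E}}_{r^{\rm true}}-\mathbb E\,V^{\widehat\pi}_{r^{\rm true}}\le\frac{CDd\log(2NH)}{N}.$$

For unknown transitions, the learner has a finite model class $\mathcal P$ and $K$ episodes of reward-free interaction. Let $\mathbb P_P^\pi$ be the law of a trajectory of $\pi$ under $P$, and let $\mathsf H^2(p,p')=1-\sum\sqrt{pp'}$. We use an on-policy form of the eluder-type condition of [20].

**Assumption 4 (Explorable model class).** $P^\star\in\mathcal P$, and there is $d_{\rm E}$ with the following property. For all $\Lambda\ge1$, models $P^1,\dots,P^K\in\mathcal P$ and policies $\pi^1,\dots,\pi^K$,

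$$\max_{k\le K}\sum_{i<k}\mathsf H^2(\mathbb P^{\pi^i}_{P^k},\mathbb P^{\pi^i}_{P^\star})\le\Lambda\quad\Longrightarrow\quad\sum_{k\le K}\mathrm{TV}(\mathbb P^{\pi^k}_{P^k},\mathbb P^{\pi^k}_{P^\star})\le\sqrt{d_{\rm E}\Lambda K}.$$

**Theorem 2 (Unknown transitions).** Suppose that Assumptions 1, 2 and 4 hold, and let $\varepsilon\in(0,1]$. Estimating a model and then running Algorithm 1 in it gives expected imitation gap at most $\varepsilon$, provided that

$$N\ge\frac{CDd}{\varepsilon}\log\frac{2DdH}{\varepsilon},\qquad K\ge\frac{Cd_{\rm E}(H^6+H^2N^2)}{\varepsilon^2}\log\frac{2H|\mathcal P|}{\varepsilon}.$$

The lower bounds consider a class $\mathcal R\subseteq[0,1]^{\mathcal X}$ on a set of labels $\mathcal X$. Each state carries a label, and $r\in\mathcal R$ pays $r(x)$ at a state labeled $x$.

**Theorem 3 (Optimality for every convex class).** Let $\mathcal R\subseteq[0,1]^{\mathcal X}$ be any convex class whose span has dimension $d\ge4$. Let $D\ge4$ and $N\ge1$. For all sufficiently large $H$, there is a time-homogeneous MDP, satisfying Assumption 2 for every expert, with the following property. Every learner, even one that knows the transitions, has expected imitation gap at least $cDd/N$ for some $r^{\rm true}\in\mathcal R$ and some deterministic optimal expert.

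**Theorem 4 (General finite classes).**

(a) Let $D\ge4$, $H\ge9D$ and $N\ge1$. There are a time-homogeneous MDP and a class with $|\mathcal R|\le H$ that satisfy Assumption 2 for every expert. In this MDP, every learner has expected gap at least $c\min\{H/N,\sqrt{DH/N}\}$ for some $r^{\rm true}\in\mathcal R$ and some deterministic optimal expert.

(b) Suppose that the transitions are known, $\mathcal R$ is finite, Assumptions 1 and 2 hold, and the expert is optimal for $r^{\rm true}$. Put $\Lambda=\log(|\mathcal R|/\delta)$. Some learner has, with probability at least $1-\delta$, gap at most

$$5\min\Big\{\frac{H\Lambda}{N},\sqrt{\frac{DH\Lambda}{N}}\Big\}+\frac{3D\Lambda}{N}.$$

All proofs are in Appendix A.

**Remark 1 (Covering numbers do not suffice).** By Theorem 4(a), no horizon-free bound is polynomial in $D$ and $\log|\mathcal R|$. Thus the question of [1] has a negative answer in terms of the log-covering number, and a positive answer in terms of dimension.

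**Remark 2 (The usual objective is not horizon-free).** Let the states $s_2,\dots,s_H$ be independent fair bits, and let $\mathcal A=\{1,2\}$. Take $r^{\rm true}=\mathbf 1\{a=1\}$, a second reward $(s+\mathbf 1\{a=2\})/2$, and the expert that always plays action 1. Here $D=1$ and $d=2$.

Let $Z$ be the sample mean of $\sum_hs_h$ minus its expectation. A policy that plays action 2 an expected $k$ times has Monte Carlo objective $\max\{k,(Z-k)/2\}$. Its minimizer has gap $Z_+/3$, whose mean is of order $\sqrt{H/N}$ for $H\ge2$.

**Remark 3 (Expectation is necessary for arbitrary experts).** Take one state, the rewards $\mathbf 1\{a=1\}$ and $\mathbf 1\{a=2\}$, and an expert that tosses a biased coin at each step. A gap of $\varepsilon\le cH$ with high probability under both rewards would estimate the bias to accuracy $\varepsilon/H$ from $NH$ tosses. This requires $N\ge cH/\varepsilon^2$. For optimal experts the gap is nonnegative, so Markov's inequality turns Theorem 1 into a bound in probability.

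**Remark 4 (Approximate dimension).** Assumption 3 applies to all time-independent rewards. Suppose that $\mathcal R$ lies within uniform distance $\alpha\le1$ of a $d$-dimensional space of such functions. Apply Theorem 1 to the rewards $(f+\alpha)/(1+2\alpha)$, with $f$ in that space and $-\alpha\le f\le1+\alpha$. The expected gap is at most $CDd\log(2NH)/N+2H\alpha$.

## 5 Conclusion

The expected imitation gap of AIL is governed by the bias on the expert's states and the dimension of the reward class. The rate $Dd/N$ is attainable for arbitrary experts up to one logarithm, and no convex class admits a better rate at long horizons.

Three questions remain. We have not bounded the running time of Algorithm 1. We do not know whether the logarithm is necessary. The interaction bound in Theorem 2 is larger than that of [1], and Assumption 4 concerns all policies rather than only greedy ones.

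## Appendix A. Omitted Proof

### A.1 Proof of Lemma 1

The occupancy measures of policies form a compact convex set. The payoff $\widehat V(r)-V_r^\pi$ is affine in the occupancy measure and in $r$. The minimax theorem gives

$$\min_\pi\max_{r\in\mathcal K'}\{\widehat V(r)-V_r^\pi\}=\max_{r\in\mathcal K'}\{\widehat V(r)-V^\star_r\}.$$

So $\widehat V(r)-V_r^{\widehat\pi}$ is at most the feasibility error. Add $V_r^{\pi^{\mathrm E}}-\widehat V(r)$ to both sides. ∎

### A.2 Proof of Theorem 1

Let $r=(1-1/T)r^{\rm true}+r_c/T\in\mathcal K_{1/T}$. The values of any policy under $r$ and $r^{\rm true}$ differ by at most $H/T=1/N$. Apply Lemma 1 at $r$, take expectations and use Lemma 3. For any certificate of level $D$, this gives

$$V^{\pi^{\mathrm E}}_{r^{\rm true}}-\mathbb EV^{\widehat\pi}_{r^{\rm true}}\le\frac{CDd\log(2NH)}N+\mathbb E^{\pi^{\mathrm E}}\sum_{h=1}^He_h(s_h,a_h). \tag{2}$$

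For the certificate of Lemma 2, the last term is zero. ∎

### A.3 Proof of Theorem 2

Put $\delta=\varepsilon/(3H)$, $\Lambda=\log(|\mathcal P|/\delta)\ge1$ and $\zeta=\varepsilon/(24H^3+3NH)$.

**Estimating the model.** Let $\mathrm{NLL}^k(P)$ be the negative log-likelihood of the first $k-1$ episodes. Starting from $\mathcal P^0=\mathcal P$, set

$$\mathcal P^k=\Big\{P\in\mathcal P^{k-1}:\mathrm{NLL}^k(P)\le\min_{\mathcal P}\mathrm{NLL}^k+2\Lambda\Big\}.$$

In episode $k$, run a policy $\pi^k$ attaining

$$w_k=\max_\pi\max_{P,P'\in\mathcal P^k}\mathrm{TV}(\mathbb P_P^\pi,\mathbb P_{P'}^\pi).$$

Output any $\widehat P\in\mathcal P^K$, or any model if a set becomes empty.

For each $P$, the process

$$\exp\Big(\tfrac12\mathrm{NLL}^k(P^\star)-\tfrac12\mathrm{NLL}^k(P)+\sum_{i<k}\mathsf H^2(\mathbb P_P^{\pi^i},\mathbb P_{P^\star}^{\pi^i})\Big)$$

is a nonnegative supermartingale starting at 1, because $(1-x)e^x\le1$. By Ville's inequality and a union bound, all these processes stay below $e^\Lambda$ with probability at least $1-\delta$.

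On that event, $P^\star\in\mathcal P^k$, and every member of $\mathcal P^k$ has Hellinger sum at most $2\Lambda$. Some member is at distance at least $w_k/2$ from $P^\star$ under $\pi^k$. Since $w_k$ is nonincreasing, Assumption 4 gives $w_K\le\sqrt{8d_{\rm E}\Lambda/K}\le\zeta$. Hence

$$\max_\pi\mathrm{TV}(\mathbb P^\pi_{\widehat P},\mathbb P^\pi_{P^\star})\le\zeta. \tag{3}$$

**Imitating in the model.** Fix $\widehat P$ satisfying (3). It is independent of the demonstrations. Run Algorithm 1 in $\widehat P$ with the basic certificate, clipping the bias $\widehat b$ of $\widehat P$ at level $3D$. Call $(h,s)$ *irregular* if $|\widehat b_h(s,r)|>3D$ for some $r\in\mathcal K$.

Let $\eta_h(s)$ be the largest total variation distance, over policies, between the continuations from $(h,s)$ in the two models. Consider the policy that follows the expert before step $h$ and then uses the maximizer for $s_h$. The expected distance between conditional laws is at most twice the distance between joint laws. So (3) gives $\mathbb E^{\pi^{\mathrm E}}\eta_h(s_h)\le2\zeta$.

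For all $r$,

$$|\widehat b_h(s,r)-b_h(s,r)|\le H\eta_h(s)+H\zeta .$$

Since $H\zeta\le1\le D$, an expert state can be irregular only if $H\eta_h(s)>1$. Thus the expert's state at step $h$ is irregular with probability at most $2H\zeta$ under $P^\star$, and at most $3H\zeta$ under $\widehat P$.

Clipping changes $\widehat b$ by at most $H$, and only at irregular states. By (1) in $\widehat P$, the expected total defect is therefore at most $2H\cdot H\cdot3H\zeta=6H^3\zeta$.

Apply (2) in $\widehat P$. Replacing demonstrations drawn under $\widehat P$ by the real ones costs at most $NH\zeta$. Evaluating both policies in $P^\star$ costs at most $2H\zeta$. Including the failure event, the expected gap is at most

$$\frac{CDd\log(2NH)}N+(8H^3+NH)\zeta+H\delta\le\varepsilon .\qquad∎$$

### A.4 Proof of Theorem 3 and Theorem 4(a)

Both bounds use one construction. For $z\in\mathbb R^m$, let $z^+$ and $z^-$ be the sums of its positive and negative parts. Suppose that $r^1,\dots,r^m\in\mathcal R$, with $m\ge3$, have two properties:

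- **(A)** Every $r\in\mathcal K$ equals $\sum_jz_jr^j$ plus a constant, for some $z$ with $z^+\le2+2z^-$.
- **(B)** There are $\alpha\in(0,1/5]$ and $\mu\in\mathbb R^m$ such that, for each $v\in\mathcal V:=\{0,1\}^m\cup\{1,5\}^m$, some finitely supported law $\nu_v$ on $\mathcal X$ satisfies $\mathbb E_{\nu_v}r^j=\mu_j-\alpha v_j$ for all $j$.

Put $M=D/(16\alpha)\ge1$. We prove a lower bound of $Dm/(4096N)$ whenever

$$H\ge4mM\qquad\text{and}\qquad NH\ge m^2M. \tag{4}$$

**The MDP.** A state consists of a mode in $\{0,1,\dots,m\}$ and a label. The initial mode is 0. An action is a *loss vector* $v\in\mathcal V$, and the next label is drawn from $\nu_v$.

Every $v$ is allowed in mode 0. In mode $j\ge1$, a vector is allowed if $v_j\ge1$, or if $v_i\ge1$ for all $i\ne j$. Other actions are treated as the all-ones vector $\mathbf 1$, which we call a *repair*.

At each transition, independently with probability $q=m/(4NH)$, an *alarm* sets the mode to a uniform element of $[m]$. If there is no alarm, a repair sets the mode to 0 with probability $1/M$. Otherwise the mode stays the same.

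For the reward $r^i$, the expert plays $0$ in mode 0, the unit vector $\mathbf e_j$ in mode $j\notin\{0,i\}$, and $\mathbf 1-\mathbf e_i$ in mode $i$. Its $i$-th loss is always zero, so it is optimal. The gap of a policy is $\alpha$ times its expected total $i$-th loss over steps $1,\dots,H-1$.

**Assumption 2 holds.** Fix $r\in\mathcal K$ with coefficients $z$. Maximizing its value means minimizing the total of $\langle z,v\rangle$. The least possible loss in a step is $\min\{-z^-,z^+-5z^-\}$, and it is available in mode 0.

If $z^-\ge1$, then (A) gives $z^+-5z^-\le-z^-$. The least loss is then attained in $\{1,5\}^m$, which is allowed in every mode. So the optimal total loss does not depend on the mode.

If $z^-<1$, a repair exceeds the least loss by $\max\{z^+,4z^-\}\le4$. Couple two copies started in modes 0 and $j$ by giving them the same alarms. The first can pay the least loss until the modes agree, so mode 0 is at least as good. The second can repair until the modes agree, which takes at most $M$ steps in expectation. So their optimal total losses differ by at most $4M$.

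For any number of remaining steps, the optimal values at two states therefore differ by at most $1+4\alpha M\le D/2$. Lemma 5 gives Assumption 2.

**What the data reveal.** Draw the true index $i$ uniformly from $[m]$. Let $J$ be the set of nonzero modes in the demonstrations. The expert never repairs, so $J$ is independent of $i$, and $\mathbb E|J|\le m/4$. Hence the event $\mathcal E=\{|J|\le m/2,\ i\notin J\}$ has probability at least $1/4$.

Given $\mathcal E$ and the data, $i$ is uniform on $U=[m]\setminus J$, and $|U|\ge\max\{2,m/2\}$. Average the loss over this posterior. Every action in a mode $j\in U$ then costs at least $1/m$, and a repair costs 1.

**The learner's loss.** Let $W=\lceil mM\rceil$. By (4), $W+1\le2mM\le H/2$ and $qW\le1/2$. For $2\le h\le H-W$, let $A_h$ be the following event in a fresh episode: an alarm with index in $U$ occurs on entering step $h$, and no alarm occurs in the next $W-1$ transitions. Then

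$$\Pr(A_h)\ge\tfrac q2(1-qW)\ge q/4 .$$

Condition on $A_h$. Let $R$ be the expected number of repairs made in the alarm mode during steps $h,\dots,h+W-1$. The mode changes in this window with probability at most $R/M$. If it does not change, the loss in the window is at least $W/m\ge M$. So the expected loss in the window is at least $\max\{R,M-R\}\ge M/2$.

Windows whose events occur together are disjoint. Given $\mathcal E$, the expected total loss is therefore at least

$$\frac H2\cdot\frac q4\cdot\frac M2=\frac{mM}{64N}.$$

Gaps are nonnegative, so the gap averaged over $i$ is at least $\alpha mM/(256N)=Dm/(4096N)$.

**Theorem 3.** Let $E$ be the span of $\mathcal R$ modulo constants. Its dimension is $m\ge d-1\ge3$. Choose a linear functional $\varphi$ on $E$ with $\sup_{\mathcal R}\varphi=1$, and choose $r^0\in\mathcal R$ with $\varphi(r^0)>1/2$.

For every $r\in\mathcal R$ and all small $t>0$, the set $\mathcal R\cap\{\varphi>1/2\}$ contains $(1-t)r^0+tr$. This set therefore spans $E$. Choose a basis $r^1,\dots,r^m$ from it.

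For $r\in\mathcal K$ we have $z^+/2-z^-\le\varphi(r)\le1$, which is (A). The basis is independent modulo constants, so the points $(r^1(x),\dots,r^m(x))$, $x\in\mathcal X$, affinely span $\mathbb R^m$. Their convex hull contains a small cube, which gives (B). Condition (4) holds for all large $H$.

**Theorem 4(a).** Take $\mathcal X=\mathcal V$, $r^j(v)=1-v_j/5$ and $\mathcal R=\{r^1,\dots,r^m\}$. Then (A) and (B) hold with $\alpha=1/5$, and $M\le D/2$. The choice

$$m=\big\lfloor\min\{H/(2D),\sqrt{NH/D}\}\big\rfloor\ge3$$

satisfies (4) and gives the stated bound. ∎

### A.5 Proof of Theorem 4(b)

Let $\mathcal R_N$ be the set of $r\in\mathcal R$ for which $\Delta_{r,h}$ vanishes at every demonstrated pair. It contains $r^{\rm true}$ almost surely. Output a minimizer of $\max_{r\in\mathcal R_N}(V_r^\star-V_r^\pi)$.

For the analysis, fix an integer $k\ge1$. Split each trajectory into $k$ consecutive, possibly empty, blocks of length at most $W=\lceil H/k\rceil$. For a block $I=\{i,\dots,j-1\}$, let $\mathbb E_I$ condition on all data up to its first state. By (1),

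$$\mathbb E_I\sum_{h\in I}r_h=\frac{|I|}HV_r^\star+b_i(s_i,r)-\mathbb E_Ib_j(s_j,r)-\mathbb E_I\sum_{h\in I}\Delta_{r,h}. \tag{5}$$

The same identity holds from any step inside the block, also after conditioning on the current action. So the expected remaining sum of $\Delta_{r,h}$ in the block is always at most $W+2D$.

Let $p_I(r)$ be the conditional probability that some $\Delta_{r,h}$ in the block is positive. Stopping at the first such step gives

$$\mathbb E_I\sum_{h\in I}\Delta_{r,h}\le(W+2D)\,p_I(r).$$

Since $(1-p)e^p\le1$, successive conditioning gives $\mathbb E[\mathbf 1\{r\in\mathcal R_N\}\exp(\sum_Ip_I(r))]\le1$. Thus, with probability at least $1-\delta$, every $r\in\mathcal R_N$ satisfies $\sum_Ip_I(r)\le\Lambda$.

Let $X(r)=\frac1N\sum_I\mathbb E_I\sum_{h\in I}r_h$, which is linear in $r$. The bias vanishes at both ends of a trajectory. Summing (5) therefore gives

$$X(r)\le V_r^\star+2D(k-1)\quad\text{for }r\in\mathcal K,$$

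$$X(r)\ge V_r^\star-2D(k-1)-(W+2D)\Lambda/N\quad\text{for }r\in\mathcal R_N.$$

By the minimax identity in A.1, some policy satisfies $V_r^\pi\ge X(r)-2D(k-1)$ for all $r\in\mathcal K$. The output therefore has gap at most

$$4D(k-1)+(H/k+3D)\Lambda/N .$$

Take the better of $k=1$ and $k=\lceil\sqrt{H\Lambda/(DN)}\rceil$. ∎

### A.6 Proof of Lemma 2

Under Assumption 2, use the basic certificate. The function $V_r^\star/H$ is a maximum of 1-Lipschitz linear functions. Clipping has no effect at the expert's states or at their possible successors. So (1) shows that the defect vanishes.

Under Assumption 3, let $\mathcal G=\{s:\tau(s_1,s)+\tau(s,s_1)\le D\}$. Then $\tau(s,s')\le2D$ for all $s,s'\in\mathcal G$. Call $(s,a)$ *safe* if $s\in\mathcal G$ and $P^\star(\mathcal G\mid s,a)=1$. Every pair that the expert can use is safe.

Define functions on $\mathcal G$ by $U_0=0$ and

$$U_k(s,r)=\max_{(s',a)\text{ safe}}\big\{r(s',a)-2D\,\mathbf 1\{s'\ne s\}+P^\star U_{k-1}(s',a,r)\big\}.$$

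These are the optimal values of an auxiliary problem in which one may jump within $\mathcal G$, at price $2D$, before acting. Set

$$g(r)=U_H(s_1,r)/H,\qquad u_h(s,r)=U_{H-h+1}(s,r)-(H-h+1)g(r),$$

with $u_h=0$ outside $\mathcal G$.

The values of $U_k(\cdot,r)$ differ by at most $2D$, so Lemma 5 gives $|u_h|\le4D$. The function $g$ is a maximum of 1-Lipschitz affine functions. Taking $s'=s$ in the recursion shows that the defect vanishes at safe pairs.

It remains to show that $Hg(r)\le V_r^\star$. Simulate an optimal auxiliary policy in the real MDP, replacing each jump by a trip of expected length at most $2D$. The number of simulated steps delayed past time $H$ is at most the total travel time. Rewards lie in $[0,1]$, so the expected reward lost is at most the expected price of the jumps. ∎

### A.7 Proof of Lemma 3

By Lemma 4(i), $G^t$ is continuous and tends to $-\infty$ at the boundary. So $r^t$ exists and $\ell^t$ is well defined. Each $L^t$ is affine.

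**Unbiasedness.** The point $r^t$ depends only on the first $t$ pairs. Given these pairs, $\ell^t$ is a fixed linear image of $u^{t+1}-q^t$, which has conditional mean zero. Hence

$$\mathbb EL^T(r)=\mathbb E\sum_ty^t(r)=NV_r^{\pi^{\mathrm E}}.$$

For the second claim, define $F^0=0$, $\Omega^0=0$ and

$$F^t=L^t+\mathsf S^tu^{t+1}-\Omega^t\qquad(t\ge1).$$

We follow the supremum of $F^t$ over $\operatorname{int}\mathcal K$.

**A transition does not raise the supremum.** Since $|u^{t+1}|\le D$ and $g$ is convex, Lemma 4(ii) shows that $F^t$ is concave. The difference

$$F^t-G^t=\mathsf S^t(u^{t+1}-q^t)-\ell^t$$

has zero value and zero gradient at $r^t$, which maximizes $G^t$. For any interior $r$, as $x\downarrow0$,

$$x\big(F^t(r)-F^t(r^t)\big)\le F^t\big(r^t+x(r-r^t)\big)-F^t(r^t)\le o(x).$$

So $r^t$ also maximizes $F^t$. Whatever the next state is,

$$\sup F^t=\sup G^t. \tag{6}$$

**An action raises it only slightly.** The definition of the defect gives $y^t+q^t\le g+u^t+e^t$. Apply $\mathsf S^t$ and use Lemma 4(i) and (iii):

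$$y^t+\mathsf S^tq^t\le g+\frac{\lambda n}{m_t}+\mathsf S^tu^t+e^t .$$

Lemma 4(iv) gives $\Omega^t\ge\Omega^{t-1}+g$. Therefore

$$G^t\le L^{t-1}+\mathsf S^tu^t-\Omega^{t-1}+\frac{\lambda n}{m_t}+e^t .$$

The first three terms sum to $F^{t-1}$ if $t=1$ or $m_t=m_{t-1}$. At the other steps, of which there are at most $\log_2T$, they sum to at most $F^{t-1}+2D$. Also $\sum_{t\le T}1/m_t\le1+\log_2T$. Together with (6), this yields

$$\sup F^T\le\lambda n(1+\log_2T)+2D\log_2T+\sum_te^t .$$

**Conclusion.** Since $u^{T+1}=0$, we have $L^T=F^T+\Omega^T$. For $r\in\mathcal K_{1/T}$, Lemma 4(v) gives

$$\Omega^T(r)\le Tg(r)+1+\lambda n\log T\le NV_r^\star+1+\lambda n\log T .$$

Add the two bounds and divide by $N$, using $\lambda=c_0D$ and $n\le d$. ∎

### A.8 Technical Lemmas

We use two standard facts.

**Exponential families** [21, Section 3]. The distribution $p_{\beta,r}$ has density proportional to $\exp(\langle\theta,\cdot\rangle-\beta g)$ on $\mathcal K$. The map $r\mapsto\theta$ is a smooth bijection from $\operatorname{int}\mathcal K$ to $\mathbb R^n$ and equals $\nabla B_\beta$. Its derivative is $\Sigma^{-1}$, where $\Sigma$ is the covariance of $p_{\beta,r}$.

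**Moments of log-concave laws** (Borell's lemma; see [22]). There is an absolute constant $c_0$ such that $(\mathbb EY^4)^{1/2}\le c_0\,\mathbb EY^2$ whenever $Y$ is a centered affine function of a log-concave random vector.

**Lemma 4.** The following hold on $\operatorname{int}\mathcal K$, for continuous $f:\mathcal K\to\mathbb R$.

(i) $\mathsf S_\beta$ is linear and monotone, and it fixes affine functions. The functions $\mathsf S_\beta f$ and $B_\beta$ are smooth, and $B_\beta\to\infty$ at the boundary.

(ii) If $|f|\le D$, then $\mathsf S_\beta f-c_0DB_\beta$ is concave.

(iii) $\mathsf S_\beta g\le g+n/\beta$ for $\beta>0$.

(iv) $B_0\ge0$, and $B_{\beta'}\ge B_\beta+(\beta'-\beta)g$ for $\beta'\ge\beta$.

(v) $B_\beta\le\beta(g+\gamma)+n\log(1/\gamma)$ on $\mathcal K_\gamma$, for $0<\gamma\le1$.

*Proof.* (i) Only the boundary claim needs an argument. At a boundary point $\bar r$, take a nonconstant affine function $a\ge0$ on $\mathcal K$ with $a(\bar r)=0$. For $p$ with mean $r$ and any $x>0$, the variational formula for relative entropy gives

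$$\mathrm{KL}(p\,\|\,\mathrm{Unif})\ge-x\,a(r)-\log\mathbb E_{\mathrm{Unif}}\,e^{-xa}.$$

Let $r\to\bar r$ and then $x\to\infty$.

(ii) Fix $r$ and a direction $v$. Let $p_x$ be the density of $p_{\beta,r+xv}$, and write $p=p_0$. Let $a_1$ and $a_2$ be the first and second derivatives of $\log p_x$ at $x=0$. Both are affine functions on $\mathcal K$, and $a_1=\langle\Sigma^{-1}v,\cdot-r\rangle$. Thus

$$\partial_x^2p_x\big|_{x=0}=(a_1^2+a_2)\,p,\qquad\mathbb E_pa_1^2=v^\top\nabla^2B_\beta(r)\,v .$$

The mass and the mean of $p_x$ are affine in $x$. Hence $a_1^2+a_2$ is orthogonal in $L^2(p)$ to every affine function, and in particular to $a_2$. Since $p$ is log-concave,

$$\|a_1^2+a_2\|_{L^2(p)}\le\|a_1^2\|_{L^2(p)}\le c_0\,\mathbb E_pa_1^2 .$$

By the Cauchy–Schwarz inequality,

$$v^\top\nabla^2(\mathsf S_\beta f)(r)\,v=\mathbb E_p\big[f\,(a_1^2+a_2)\big]\le c_0D\,v^\top\nabla^2B_\beta(r)\,v .$$

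(iii) Write the density of $p=p_{\beta,r}$ as $e^{-\psi}$, where $\psi$ is convex. For $0<x<1$, integrate it over $r+x(\mathcal K-r)\subseteq\mathcal K$ and use convexity:

$$1\ge x^n\int_{\mathcal K}e^{-x\psi(w)-(1-x)\psi(r)}\,dw=x^n\,\mathbb E_p\,e^{(1-x)(\psi-\psi(r))}.$$

Jensen's inequality gives $\mathbb E_p\psi-\psi(r)\le n\log(1/x)/(1-x)$, and the right side tends to $n$ as $x\uparrow1$. The left side equals $\beta(\mathsf S_\beta g(r)-g(r))$.

(iv) Relative entropy is nonnegative, and $\mathbb E_pg\ge g(r)$ for every $p$ with mean $r$.

(v) Let $r=(1-\gamma)r'+\gamma r_c$. The uniform law on $(1-\gamma)r'+\gamma\mathcal K$ has mean $r$ and relative entropy $n\log(1/\gamma)$. Its support lies within supremum distance $\gamma$ of $r$, so $g\le g(r)+\gamma$ there. ∎

**Lemma 5.** Let $\mathcal T$ be a monotone operator on functions on a finite set, commuting with the addition of constants. Put $U_k=\mathcal T^k0$, and suppose that $\max U_k-\min U_k\le w$ for all $k$. Then

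$$\Big|U_k(s)-\frac kHU_H(s')\Big|\le2w\qquad\text{for all }s,s'\text{ and }0\le k\le H.$$

*Proof.* The sequence $\min U_k$ is superadditive and $\max U_k$ is subadditive. Hence

$$j\min U_k\le\min U_{jk}\le\max U_{jk}\le k\max U_j\qquad\text{for all }j,k.$$

It follows that

$$U_k(s)\le\min U_k+w\le\tfrac kH\max U_H+w\le\tfrac kHU_H(s')+2w,$$

$$U_k(s)\ge\max U_k-w\ge\tfrac kH\min U_H-w\ge\tfrac kHU_H(s')-2w.\qquad∎$$
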